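# Rectangle-Efficient Estimation of Large Frequency Moments with Fast Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the frequency moment $F_k$, for constant $k>2$, of a stream of weighted axis-aligned rectangles in the grid $[\Delta]^d$, where $\Delta$ is a power of two. The optimal space is $\Delta^{d(1-2/k)}$. The algorithm of Tirthapura and Woodruff attains it, but also spends that much time on every rectangle, even when $d=1$. We keep the optimal space, allow positive and negative weights, and reduce the worst-case time per rectangle to $\min\{c_k^d,\ \Delta^{0.7d(1-2/k)}\}$, where $c_k$ depends only on $k$. The update time is thus polylogarithmic in every fixed dimension, and it improves by a polynomial factor in all dimensions. For positive weights we also give an algorithm with space $\Delta^{d(1-3/(2k))}$ whose update time is polynomial in $d$ and $\log\Delta$. All bounds omit factors polynomial in $d$, the inverse accuracy, and the logarithms of the other parameters.

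**Keywords:** rectangle efficiency, frequency moments, update time, streaming, spatial databases

## 1. INTRODUCTION

A record in a spatial, temporal or constraint database often describes a range of values in each of several attributes. Such a record is an axis-aligned rectangle. It takes a few words to write down, but it can cover most of the domain. A streaming algorithm for this kind of data must therefore process a rectangle without visiting its points.

Tirthapura and Woodruff [25] called such algorithms *rectangle-efficient* and designed them for all frequency moments. Their algorithms may touch every counter in memory when a rectangle arrives. This is harmless for $k\le2$, where there are few counters. For $k>2$ the memory has to be polynomial in the size of the domain, and so their update time is polynomial too. In contrast, streams of single points admit optimal space together with polylogarithmic update time [15]. We show that the same holds for rectangles in any fixed dimension, and we also obtain faster updates when the dimension grows.

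### 1.1 Problem Definition

Write $[t]=\{0,\dots,t-1\}$. The universe is $[\Delta]^d$, where, as in [25], $\Delta\ge2$ is a power of two. The input is a stream $(R_1,w_1),\dots,(R_m,w_m)$ of axis-aligned rectangles with nonzero integer weights, and a bound $W\ge\sum_t|w_t|$ is known. The *turnstile model* allows weights of both signs, and the *insertion-only model* allows only positive weights. The frequency vector and its $k$-th moment are
$$v=\sum_t w_t\mathbf 1_{R_t},\qquad F_k=\sum_x|v_x|^k .$$
An $(\varepsilon,\delta)$-approximation is a number that lies within $\varepsilon F_k$ of $F_k$ with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1/2]$.

Throughout, $k>2$ is a fixed real number, logarithms are to base two, and
$$N=\Delta^d,\qquad n=\log N,\qquad \alpha=1-2/k .$$
We write $O^*(f)$ for $f\cdot(\varepsilon^{-1}d\log(W\Delta/\delta))^{O(1)}$. Constants, including this exponent, depend only on $k$. In particular, $O^*$ hides no factor exponential in $d$.

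### 1.2 Our Results

We give the following one-pass algorithms for $(\varepsilon,\delta)$-approximating $F_k$. All update times are worst-case.

- **Turnstile streams, low dimension (Theorem 10).** The space is $O^*(\Delta^{d(1-2/k)})$ and the update time is $O^*(c_k^d)$ for a constant $c_k$. The update time is $O^*(1)$ for fixed $d$, and more generally for $d=O(\log\log\Delta)$. To our knowledge, optimal space with polylogarithmic update time was not known even for intervals of weight one.

- **Turnstile streams, high dimension (Theorem 12).** In the same space, update time $O^*(\Delta^{0.7d(1-2/k)})$ is possible for all $d$ and $\Delta$. This covers grids with short sides, such as subcubes of $\{0,1\}^d$, where the first bound gives no gain.

- **Insertion-only streams (Theorem 13).** The space is $O^*(\Delta^{d(1-3/(2k))})$ and the update time is $O^*(1)$, for all $d$ and $\Delta$.

| | Weights | Space, up to $O^*(1)$ | Update time, up to $O^*(1)$ |
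|---|---|---|---|
| [25, Theorem 9] | signed | $N^{1-2/k}$ | $N^{1-2/k}$ |
| **Theorems 10 and 12** | signed | $N^{1-2/k}$ | $\min\{c_k^d,\ N^{0.7(1-2/k)}\}$ |
| [25, Theorem 14] | positive | $N^{1-1/k}\,O(\log\Delta)^d$ | $O(\log\Delta)^d$ |
| **Theorem 13** | positive | $N^{1-3/(2k)}$ | $1$ |

The turnstile space bound is optimal up to $O^*(1)$ factors, since one-pass algorithms need $\Omega(N^{1-2/k})$ bits already for points [4, 8]. We do not achieve optimal space and $O^*(1)$ update time simultaneously for unrestricted $d$, and we leave this open. We make no claim for $k\le2$. Computing the estimate at the end of the stream stays within the space bound, but takes expected time polynomial in $N$.

### 1.3 Our Techniques

Suppose $\|v\|_k\le1$. Following Indyk and Woodruff [15], it suffices to sample the points at each rate $1/T$ and estimate the sampled frequencies to within a small multiple of $T^{-1/k}$. We use different methods for small and large $T$.

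For small $T$, we cut the grid into tiles of at most $N^\alpha$ points, rotate each tile cyclically, and stack the tiles. A rectangle becomes a sum of $5^d$ boxes in the stack. Making the collision noise small requires $2^{O(d)}T^{O(1)}$ stacks, which we cannot store. We therefore buffer the rectangles, build one stack at a time, and compress it immediately.

For large $T$, sampling leaves a factor $T^\alpha$ of slack in the space. We spend it on a multiscale decomposition of $v$ with only $2^{O(d)}$ terms. Some terms are averages over large cells and need no sampling. In each of the others a rectangle affects only $2^d$ small blocks, and we keep a block only if it contains a sample point.

In high dimension we replace sampling by a random rescaling of the coordinates, as in precision sampling [2]. The new point is that our scaling factors are computed by a branching program of width polynomial in $n$ and $1/\varepsilon$, so they can be summed and sampled over a rectangle quickly. These factors are strongly correlated, and the usual estimators do not apply. We recover $F_k$ through a monotone telescoping identity on the binary tree of prefixes.

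### 1.4 Other Approaches

The insertion-only algorithm of [25] gains its speed by answering a batch of stabbing queries for explicitly stored sample points. The samples used in [15] can be much larger than the memory, so that method does not apply to them directly.

One could also sketch the ordinary Haar coefficients of $v$. A rectangle has up to $O(\log\Delta)^d$ nonzero coefficients, and this factor would enter the update time. A frequency is also spread over many coefficients, which interferes with sampling. The two-case construction above keeps $\log\Delta$ out of the base of the exponential, and keeps exponential factors out of the space.

### 1.5 Related Work

Range-efficient algorithms were introduced by Bar-Yossef, Kumar and Sivakumar [5]. The closest work to ours is [25]. Meel, Vinodchandran and Chakraborty [18, Remark 1.8] report that the polynomial dependence on $d$ claimed there for $F_0$ was retracted, and that the method gives update time polynomial in $(\log\Delta)^d$. Our table lists the bounds as originally stated, and our proofs use no theorem of [25].

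Later work has mostly concerned small moments. It includes $F_0$ for insertion-only streams of sets that support counting, sampling and membership tests [18], $F_k$ with $0<k<1$ in the same model [3], and dynamic union volume estimation [6]. For $k>2$, rectangle streams have been studied with the help of a heavy-hitter oracle [16, 20]. The update time there remains polynomial in $N$. Related sketches for tensors are known for $\ell_2$ with many modes [1], and for sampling with two or three modes [24].

Several of our tools are borrowed.

- Pairwise independent sampling for $F_k$ appears in [2, 7]. Applying Gaussian elimination to an affine hash on a dyadic box is from [25], and buffering updates appears in [17, 25].
- The one-dimensional rotation hash is the one Goswami, Grønlund, Larsen and Pagh [14] use for range emptiness.
- Wavelets have been combined with sketches in [11, 12] and with range-summable random variables in [19]. Identity (2) below is a form of Smolyak's combination formula [23].
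- Keeping a CountSketch in the Fourier domain is due to Pagh [22].

**Paper Overview:** Section 2 presents our basic data structure, ShearSketch. Section 3 uses it to obtain update time $O^*(c_k^d)$. Section 4 treats high dimension, and Section 5 treats insertion-only streams.

## 2. SHEAR-SKETCH

We identify integers with their binary expansions, most significant bit first, and tuples with the concatenation of these expansions. A *random affine map* into $[G]$, for $G$ a power of two, is $x\mapsto Ax+b$ over $GF(2)$ with uniform $A$ and $b$. A *random affine sign* is $(-1)^{h(x)}$ for a random affine map $h$ into $[2]$. Different maps are chosen independently.

**Fact 1** (see [13]). *The values of a random affine map are uniform and pairwise independent.*

**Fact 2** (CountSketch [9]). *Let $u$ be a vector, $\pi$ a random assignment of its coordinates to counters, and $\sigma$ a random sign function independent of $\pi$. Suppose $\mathbf E[\sigma(x)\sigma(x')]=0$ whenever $x\ne x'$ can share a counter. Put $c_a=\sum_{\pi(x)=a}\sigma(x)u_x$. Then $\sigma(x)c_{\pi(x)}$ is an unbiased estimate of $u_x$ with mean squared error*
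$$\sum_{x'\ne x}u_{x'}^2\Pr[\pi(x')=\pi(x)].$$

An estimate with mean squared error at most $\rho^2/4$ is within $\rho$ with probability at least $3/4$. The medians of $O(\log(N/\zeta))$ independent copies are then accurate at all $N$ points with probability $1-\zeta$. We call this *boosting*.

A *program of width $w$* for a vector $u$ indexed by $\{0,1\}^n$ is a representation $u_x=M_1(x_1)\cdots M_n(x_n)$ by matrices with at most $w$ rows and columns. This is also known as a tensor train [21].

**Fact 3.** *The indicator of a rectangle has a program of width $4$, and an affine sign has one of width $1$. Widths multiply under entrywise products. Given a program of width $w$ for $u$ and an affine map $g$ into $[G]$, all $G$ sums $\sum_{g(x)=a}u_x$ can be computed with $G\cdot\mathrm{poly}(w,n,\log G)$ operations.*

*Proof.* For a rectangle, remember whether the bits read so far in the current coordinate agree with the lower endpoint, and whether they agree with the upper endpoint. An affine sign is a product over the bits. For entrywise products, take Kronecker products of the matrices. For the sums, scan the bits and keep, for each partial value of $g$, the sum of the partial matrix products leading to it. ∎

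We store a $d$-dimensional array in *difference form* when we need to add constants to boxes. Each addition then changes at most $2^d$ entries, and $d$ rounds of prefix sums restore the array in place.

Now let $X=[\Delta_1]\times\dots\times[\Delta_d]$, where each $\Delta_j\le\Delta$ is a power of two. Let $B_j$ be the largest power of two not exceeding $\Delta_j^\alpha$. Put
$$\kappa=\min\{\alpha,2/k\},\qquad r=\lceil k+\kappa\log\Delta\rceil .$$
Independently for each $j$, choose $s_j:[\Delta_j/B_j]\to[B_j]$ with uniform, $r$-wise independent values. A truncated random polynomial of degree less than $r$ over $GF(\Delta)$ will do. The *tile* $\beta(x)$ and the *column* $z(x)$ of $x\in X$ have coordinates
$$\beta_j=\lfloor x_j/B_j\rfloor,\qquad z_j=(x_j+s_j(\beta_j))\bmod B_j .$$
The map $x\mapsto(\beta,z)$ is a bijection, which we call the *shear*. There are at most $|X|^\alpha$ columns.

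**Lemma 4.** *For $u\in\mathbb R^X$, let $\mathcal E_z=\sum_{z(x)=z}u_x^2$.*

1. *For every $x\in X$, $\mathbf E[\mathcal E_{z(x)}]\le3^d\|u\|_k^2$.*
2. *If $X=[\Delta]^d$, then $\mathbf E[\max_z\mathcal E_z]\le C_0^d\|u\|_k^2$ for a constant $C_0$.*

*Proof.* For part 1, let $p_{x'}=\Pr[z(x')=z(x)]$. Then $p_{x'}\le\prod_{j:x_j'\ne x_j}B_j^{-1}$. Hölder's inequality with exponents $k/2$ and $1/\alpha$, together with $B_j>\Delta_j^\alpha/2$, gives
$$\sum_{x'}u_{x'}^2p_{x'}\le\|u\|_k^2\prod_j\bigl(1+\Delta_jB_j^{-1/\alpha}\bigr)^\alpha\le\|u\|_k^2\,(1+2^{1/\alpha})^{\alpha d}\le3^d\|u\|_k^2 .$$

For part 2, write $B=B_j$ and $q=k/2$, and fix $z$. Let $I_j(t)$ indicate that $t+s_j(\lfloor t/B\rfloor)\equiv z_j \pmod B$. For distinct $t_1,\dots,t_i$ with $i\le r$, we have $\mathbf E[I_j(t_1)\cdots I_j(t_i)]\le B^{-i}$. Indeed, the product is zero if two of them have the same quotient by $B$, and otherwise its factors are independent.

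Let $f\ge0$ satisfy $\|f\|_q=1$. Expanding the power and grouping equal indices gives
$$\mathbf E\Bigl(\sum_tf_tI_j(t)\Bigr)^r\le\sum_{\mathcal P}\ \prod_{S\in\mathcal P}\Bigl(\frac1B\sum_tf_t^{|S|}\Bigr),$$
where $\mathcal P$ ranges over the partitions of an $r$-element set. We have $f_t\le1$, $\sum_tf_t\le\Delta^\alpha$, and $\sum_tf_t^2\le\Delta^{\max\{0,1-4/k\}}=\Delta^{\alpha-\kappa}$. So a singleton part contributes a factor of at most $2$, and any larger part at most $2\Delta^{-\kappa}$. At most $(i+1)^r/i!\le2^{ir}/i!$ partitions have exactly $i$ larger parts. The sum is therefore at most
$$2^r\exp(2^r\Delta^{-\kappa})\le2^r\exp(2^{k+1}).$$
With $A=2\exp(2^{k+1})$, it follows that for all $f\ge0$,
$$\Bigl\|\sum_tf_tI_j(t)\Bigr\|_{L^r}\le A\|f\|_q. \tag{1}$$

We extend (1) to $d$ dimensions by the tensorization argument familiar from hypercontractivity. Write $\mathcal E_z=\sum_tf_tI_1(t)$ with $f_t=\sum_{x:x_1=t}u_x^2\prod_{j\ge2}I_j(x_j)$. Apply (1) conditionally on $s_2,\dots,s_d$, and then the triangle inequality in $L^{r/q}$:
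$$\|\mathcal E_z\|_{L^r}\le A\Bigl\|\bigl(\textstyle\sum_tf_t^q\bigr)^{1/q}\Bigr\|_{L^r}\le A\Bigl(\sum_t\|f_t\|_{L^r}^q\Bigr)^{1/q}.$$
Induction on $d$ gives $\|\mathcal E_z\|_{L^r}\le A^d\|u\|_k^2$. Hence
$$\mathbf E[\max_z\mathcal E_z]\le\Bigl(\sum_z\mathbf E[\mathcal E_z^r]\Bigr)^{1/r}\le B^{d/r}A^d\|u\|_k^2,$$
and $B^{1/r}\le2^{1/\kappa}$. ∎

Given an affine map $g$ from tiles into $[G]$ and an affine sign $\sigma$ on tiles, define $G$ arrays indexed by columns:
$$c_a[z]=\sum_{x:\ g(\beta(x))=a,\ z(x)=z}\sigma(\beta(x))\,u_x,\qquad a\in[G].$$

**Rectangle-Efficiency:** A rectangle may change every entry of these arrays, but the change has a short description.

**Lemma 5.** *If $u$ is the indicator of a rectangle, then each $c_a$ is a weighted sum of at most $5^d$ indicators of boxes. All boxes and weights can be found in time $O^*(5^dG)$, provided $\log G=O^*(1)$.*

*Proof.* Split the $j$-th side of the rectangle into at most three pieces: part of one tile, a run of whole tiles, and part of one tile. In each piece, $(\beta_j,z_j)$ ranges over a product set. Here $\beta_j$ ranges over an interval, while $z_j$ ranges over all of $[B_j]$ in the middle piece and over a cyclic interval in the other two.

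A product of $d$ pieces is therefore a box $Y$ of tiles times a set of columns. It adds $\sum_{\beta\in Y,\,g(\beta)=a}\sigma(\beta)$ to $c_a$ on each of these columns, and Fact 3 computes these sums. A cyclic interval is a union of at most two intervals, so there are at most $(2+1+2)^d$ boxes of columns in total. ∎

ShearSketch$(G)$ chooses $g$ and $\sigma$ at random and stores the arrays in difference form. Its estimate of $u_x$ is $\sigma(\beta)c_{g(\beta)}[z]$, where $(\beta,z)$ is the image of $x$. Distinct points in one column lie in distinct tiles, so Fact 2 applies. Together with part 1 of Lemma 4 and Lemma 5, it gives the following.

**Theorem 6.** *For $\log G=O^*(1)$, ShearSketch$(G)$ on the grid $X$ uses space $O^*(G|X|^\alpha)$ and time $O^*(10^dG)$ per weighted rectangle. It estimates any coordinate of the frequency vector $u$ with mean squared error at most $3^d\|u\|_k^2/G$.*

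## 3. RECTANGLE-EFFICIENT $F_k$ IN LOW DIMENSION

All three of our algorithms solve the following *normalized problem*. The weights have been divided by a power of two, and we are promised that $\|v\|_k\le1$. We must output $\|v\|_k^k\pm\varepsilon$ with probability at least $2/3$. The space and time bounds must hold even if the promise fails.

**Lemma 7.** *An algorithm for the normalized problem yields an $(\varepsilon,\delta)$-approximation to $F_k$, at the cost of an $O^*(1)$ factor in space and update time.*

*Proof.* Run it on $v/\tau$ for $\tau=1,2,4,\dots,2^{\lceil\log(NW)\rceil}$ with accuracy $2^{-k-2}\varepsilon$. By taking medians, all runs whose promise holds are correct with probability $1-\delta$.

The promise holds for the largest $\tau$, and we scan downwards from there. If the current estimate is at most $2^{-k-1}$, then $\|v\|_k\le\tau/2$, so the next promise holds and we continue. Otherwise $\|v/\tau\|_k^k\ge2^{-k-2}$, and we return $\tau^k$ times the estimate. If the scan passes $\tau=1$, the integer vector $v$ is zero. ∎

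From now on $\|v\|_k\le1$, so $\|v\|_2^2\le N^\alpha$ by Hölder's inequality. We also assume $\varepsilon\ge4/N$, since otherwise $N=O^*(1)$ and we can store $v$. We ignore the rounding of real numbers: our estimators are Lipschitz with constant $2^{O^*(1)}$, so $O^*(1)$ bits of precision suffice.

Let $T\le N^2$ be a power of two, and let $\zeta\le1/5$ satisfy $1/\zeta=O^*(1)$. A *$T$-probe* is a data structure with two properties.

1. It defines a random set $H\subseteq[\Delta]^d$, with an efficient membership test, that contains the points pairwise independently with probability $1/T$.
2. With probability at least $1-\zeta$, it returns estimates with $|\hat v_x-v_x|\le\zeta T^{-1/k}$ for all $x\in H$.

Below, the range size of a hash function is always the smallest power of two satisfying the stated inequality.

**Lemma 8.** *There is a $T$-probe with space $O^*(N^\alpha)$ and update time $O^*(2^{O(d)}T^4)$.*

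*Proof.* Choose a shear of $[\Delta]^d$ and a random affine map $h(\beta,z)=h_1(\beta)\oplus h_2(z)$ into $[T]$. Let $H$ consist of the points mapped to zero. It is pairwise independent because the shear is a bijection. By Markov's inequality and Lemma 4, with probability at least $1-2\zeta/3$,
$$\sum_{x\in H}v_x^2\le\frac{3N^\alpha}{\zeta T}\qquad\text{and}\qquad\max_z\mathcal E_z\le\frac{3C_0^d}{\zeta}.$$
Fix a shear and a map $h$ for which this holds.

We keep a CountSketch of $v$ restricted to $H$. The point $(\beta,z)$ has a random affine sign $\sigma_1(\beta)\sigma_2(z)$ and goes to counter $f(g(\beta),z)$. Here $g$ and $f$ are random affine maps into $[G]$ and $[K]$, with
$$G\ge24C_0^dT/\zeta^3,\qquad K\ge24N^\alpha/\zeta^3 .$$
Two points collide with probability $1/K$ if their columns differ, and with probability at most $1/K+1/G$ otherwise. By Fact 2, the mean squared error is at most
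$$\frac{3N^\alpha}{\zeta TK}+\frac{3C_0^d}{\zeta G}\le\frac{\zeta^2}{4T}\le\frac{\zeta^2T^{-2/k}}4 .$$
Boosting over $f$, $g$ and the signs gives the second property.

To update the counters, collect $S=\lceil N^\alpha\rceil$ rectangles and consider the arrays of Section 2 for their weighted sum, with the map $(g,h_1)$ and the sign $\sigma_1$. For each $(a,a')\in[G]\times[T]$ in turn, build the single array $c_{(a,a')}$ using Lemma 5 and prefix sums. For every $z$ with $h_2(z)=a'$, add $\sigma_2(z)c_{(a,a')}[z]$ to counter $f(a,z)$. Then discard the array.

This applies the batch exactly, in space $O^*(S)$ and time $O^*(10^d(GT)^2S)$. We spread the work over the arrivals of the next $S$ rectangles, and finish any pending work at query time. ∎

**Lemma 9.** *If $T\ge2^{4d/\alpha}$, there is a $T$-probe with space $O^*(2^{O(d)}T^{-\alpha/4}N^\alpha)$ and update time $O^*(2^{O(d)})$.*

*Proof.* Let $H$ be the zero set of a random affine map from $[\Delta]^d$ into $[T]$. Let $b$ be the largest power of two with $b^d\le T^{\alpha/4}$. Then $2\le b\le\Delta$, and $b^{2d}\ge(2b)^d>T^{\alpha/4}$.

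*The decomposition.* Let $J$ be the least integer with $b^J\ge\Delta$, and put $\Lambda_i=\min\{b^i,\Delta\}$. Note that $\Lambda_i\ge b^{i/2}$ for $0\le i\le J$. For these $i$, let $P_i$ average a function on $[\Delta]$ over aligned intervals of length $\Lambda_i$. Put $P_{J+1}=0$ and $D_i=P_i-P_{i+1}$.

For a *scale* $\ell\in\{0,\dots,J\}^d$, let $P_\ell=\bigotimes_jP_{\ell_j}$, $D_\ell=\bigotimes_jD_{\ell_j}$ and $|\ell|=\sum_j\ell_j$. The $D_\ell$ are mutually orthogonal projections that sum to the identity. The aligned boxes with sides $\Lambda_{\ell_j}$ are the *cells* of scale $\ell$, and those with sides $\Lambda_{\ell_j+1}$ are its *blocks*. Both $P_\ell v$ and $D_\ell v$ are constant on cells. A block has at most $b^d$ cells, and a cell has $V_\ell\ge b^{|\ell|/2}$ points.

Let $L=\lceil16/\alpha\rceil d$. We claim that
$$v=\sum_{|\ell|\le L}D_\ell v+\sum_{L<|\ell|\le L+d}a_\ell P_\ell v,\qquad|a_\ell|\le2^d. \tag{2}$$
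To see this, substitute $D_\ell=\sum_{e\in\{0,1\}^d}(-1)^{|e|}P_{\ell+e}$ into $\sum_{|\ell|>L}D_\ell$. The coefficient of $P_\ell$ is
$$a_\ell=\sum_{e\in\{0,1\}^d,\ e\le\ell}(-1)^{|e|}\,\mathbf 1\bigl[|\ell|-|e|>L\bigr].$$
If $|\ell|\le L$, all the indicators are zero. If $|\ell|>L+d$, they are all one and the signs cancel. This proves (2).

There are at most $\binom{L+2d}{d}\le E:=2^{L+2d}=2^{O(d)}$ terms in (2). For $x\in H$, we will estimate each term at $x$ with mean squared error at most
$$\zeta^2T^{-2/k}/(4E^2). \tag{3}$$
The triangle inequality in $L^2$, followed by boosting with $H$ fixed, then gives the second property of a probe.

*Terms with $|\ell|>L$.* Here $V_\ell\ge b^{8d/\alpha}>T$. The cells form a grid with at most $N/T$ points. By Jensen's inequality, the vector of cell values of $P_\ell v$ has $\ell_k$ norm at most $T^{-1/k}$. We maintain ShearSketch$(G)$ of this vector with $G\ge4\cdot12^dE^2/\zeta^2$, and Theorem 6 gives (3).

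Averaging the indicator of an interval gives a weighted sum of at most three intervals of cells. So a rectangle causes at most $3^d$ updates to this sketch. The time is $O^*(2^{O(d)})$ and the space is $O^*(2^{O(d)}(N/T)^\alpha)$.

*Terms with $|\ell|\le L$.* Call a block *live* if it meets $H$. This has probability at most $b^dV_\ell/T$. Let $U$ be the sum of the squared cell values of $D_\ell v$, over all these scales and all cells in live blocks. Then
$$\mathbf E[U]\le\sum_\ell\frac{b^dV_\ell}{T}\cdot\frac{\|D_\ell v\|_2^2}{V_\ell}\le\frac{b^dN^\alpha}{T}.$$
With probability at least $1-\zeta/2$ we have $U\le2b^dN^\alpha/(\zeta T)$. Fix such an $H$.

For each scale, keep a CountSketch of the cell values in live blocks. The cell at relative position $y$ of block $Q$ goes to counter $(f(Q),y)$ with sign $\sigma(Q)$. Here $\sigma$ is a random affine sign, and $f$ is a random affine map into $[K]$ with $K\ge8E^2b^d(N/T)^\alpha/\zeta^3$. Cells of one block never collide, so the mean squared error is at most $U/K$, which meets (3). Every block containing a point of $H$ is live, so the required estimates are available. The number of counters per scale is at most
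$$Kb^d\le T^{\alpha/4}+2^{O(d)}\zeta^{-3}N^\alpha T^{-\alpha/2}.$$
This is within the claimed bound, because $T\le N^2$ implies $T^{\alpha/4}\le N^\alpha T^{-\alpha/4}$.

It remains to process a rectangle $R$. Applied to the indicator of a prefix of $[\Delta]$, the operator $D_i$ gives a function that is supported on one aligned interval of length $\Lambda_{i+1}$ and has at most three steps there. An interval is a difference of two prefixes. Hence $D_\ell\mathbf 1_R$ is a weighted sum of at most $6^d$ boxes of cells, each inside one block. A block is defined by fixing some bits of $x$, so Gaussian elimination decides whether it is live. If it is, we add the signed box to array $f(Q)$, which is stored in difference form. This takes time $O^*(12^d)$ per scale. ∎

**Theorem 10.** *For every constant $k>2$ there is a constant $c_k$ and a one-pass turnstile algorithm that $(\varepsilon,\delta)$-approximates $F_k$ using $O^*(\Delta^{d(1-2/k)})$ bits of space and $O^*(c_k^d)$ worst-case time per rectangle.*

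### 3.1 Finishing the Analysis

*Proof of Theorem 10.* Choose a constant $C_1\ge2^{4/\alpha}$ so large that the space in Lemma 9 is $O^*(N^\alpha)$ whenever $T\ge C_1^d$. Use Lemma 8 for smaller $T$. Every $T$ then has a probe with space $O^*(N^\alpha)$ and update time $O^*(2^{O(d)})$.

For the $2n+1$ values $T=1,2,4,\dots,N^2$, define
$$\varphi_T(a)=\min\Bigl\{\bigl(|a|^k-\tfrac1{2T}\bigr)_+,\ \tfrac1{2T}\Bigr\},$$
where $t_+=\max\{t,0\}$. For $|a|\le1$ these functions sum to $(|a|^k-\frac1{2N^2})_+$. So $\sum_T\sum_x\varphi_T(v_x)$ is within $1/(2N)\le\varepsilon/8$ of $\|v\|_k^k$.

For each $T$, run $M=\lceil20/\varepsilon^2\rceil$ independent probes and average the values $T\sum_{x\in H}\varphi_T(\hat v_x)$. Output the sum of these averages.

First suppose that the exact values $v_x$ are used in place of $\hat v_x$. One probe then has mean $\sum_x\varphi_T(v_x)$ and variance at most $T\sum_x\varphi_T(v_x)^2\le\frac12\sum_x\varphi_T(v_x)$. The output has variance at most $1/(2M)$, so it is within $\varepsilon/2$ of its mean with probability at least $9/10$.

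Now consider the effect of the errors in a successful probe. If $|v_x|<T^{-1/k}/2$, then $|\hat v_x|\le0.7\,T^{-1/k}$, and $\varphi_T$ vanishes at both values. At most $2^kT$ other points exist, so at most $2^k$ of them lie in $H$ in expectation. The function $\varphi_T$ has Lipschitz constant $kT^{1/k-1}$, so each such point changes the value of the probe by at most $k\zeta$. If all probes succeed, the change in the output is therefore bounded by a random variable of mean at most $(2n+1)k2^k\zeta$.

Choose $\zeta$ so that this mean is at most $\varepsilon/40$ and $(2n+1)M\zeta\le1/10$. With probability at least $7/10$, the total error is at most $\varepsilon/8+\varepsilon/2+\varepsilon/4$. Lemma 7 completes the proof. ∎

## 4. RECTANGLE-EFFICIENT $F_k$ IN HIGH DIMENSION

We now view points as strings $x=x_1\cdots x_n$ of bits. The next lemma reduces $F_k$ to estimating the coordinates of one rescaled vector. Its proof is in Section 4.1.

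**Lemma 11.** *Fix $p\in(2,k)$, depending only on $k$. There are a number $\gamma\in(0,1)$ with $1/\gamma=O^*(1)$ and a random vector $Z\ge1$, given by a program of width $O^*(1)$ that is generated in time $O^*(1)$, with the following property. For every $v$ with $\|v\|_k\le1$, put $y_x=Z_xv_x$. With probability at least $9/10$, both statements below hold.*

1. *$\|y\|_p\le10N^{1/p-1/k}$.*
2. *Given query access to any $\hat y$ with $|\hat y_x-y_x|\le\gamma(1+|y_x|)$ for all $x$, a decoder using $O^*(1)$ space returns $\|v\|_k^k\pm\varepsilon$.*

By Hölder's inequality, statement 1 implies that every set $X$ of points satisfies
$$\sum_{x\in X}y_x^2\le100N^\alpha\,(|X|/N)^{1-2/p}. \tag{4}$$

**Theorem 12.** *For every constant $k>2$ there is a one-pass turnstile algorithm that $(\varepsilon,\delta)$-approximates $F_k$ using $O^*(\Delta^{d(1-2/k)})$ bits of space and $O^*(\Delta^{0.7d(1-2/k)})$ worst-case time per rectangle.*

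*Proof.* Apply Lemma 11 with $1-2/p=0.98\alpha$, and fix a $Z$ for which both statements hold. Let $Q$ be the largest power of two not exceeding $N^{0.49\alpha}$. Split $x=(x',x'')$ into its first $\lfloor n/2\rfloor$ bits and the rest. We keep a CountSketch of $y$ with a random affine sign $\sigma$ and the assignment
$$\pi(x)=\bigl(f'(x'),\,f''(x''),\,g(x)\bigr)\in[Q]\times[Q]\times[G].$$
The three maps are random affine, and $G\ge2000N^\alpha/(Q\gamma)^2$. There are $O^*(N^\alpha)$ counters.

A point that differs from $x$ in both halves collides with $x$ with probability $1/(Q^2G)$. A point that differs in exactly one half does so with probability $1/(QG)$. At most $\sqrt{2N}$ points share a given half with $x$, and by (4) their squared entries sum to at most $200N^\alpha/Q$. Fact 2 bounds the mean squared error by
$$\frac{100N^\alpha}{Q^2G}+2\cdot\frac{200N^\alpha}{Q}\cdot\frac1{QG}\le\frac{\gamma^2}4 .$$
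After boosting, the decoder solves the normalized problem.

**Rectangle-Efficiency:** We store the Walsh–Hadamard transform of the counters in their third index, and invert it at query time. That is, for each $\chi\in[G]$ we store the $Q\times Q$ matrix
$$C_\chi[a',a'']=\sum_{x:\ f'(x')=a',\ f''(x'')=a''}(-1)^{\langle\chi,g(x)\rangle}\sigma(x)Z_xv_x .$$
For one weighted rectangle, the summand has a program of width $w=O^*(1)$ by Fact 3. Cutting the program between the two halves writes the summand as a row vector depending on $x'$ times a column vector depending on $x''$. The change to $C_\chi$ is therefore a $Q\times w$ matrix times a $w\times Q$ matrix. Both factors are computed in time $O^*(Q)$ by applying Fact 3 to each half.

For a batch of $Q$ rectangles, the change is a $Q\times wQ$ matrix times a $wQ\times Q$ matrix, which is a sum of $w$ square products. Two $Q\times Q$ matrices can be multiplied with $O(Q^{2.38})$ operations [10], and a depth-first evaluation of the recursive algorithm stores $O(Q^2)$ numbers. We treat one $\chi$ at a time and spread the work over the next batch. Since $0.62\cdot0.49>0.3$, the time per rectangle is
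$$O^*(GQ^{1.38})=O^*(N^\alpha Q^{-0.62})=O^*(N^{0.7\alpha}).\qquad∎$$

### 4.1 Constructing the Scaling

*Proof of Lemma 11.* Put $\xi=\varepsilon/(4(n+2))$. Let $\mu=O(n)$ be an odd integer with $4(n+1)Ne^{-\mu/8}\le1/20$. Choose powers of two $\lambda$, $D$ and $K$ such that
$$D\ge(2n\mu\lambda)^p,\qquad 6nD/\xi^2\le K\le\lambda^k. \tag{5}$$
Since $p<k$, all three can be taken to be $(n/\varepsilon)^{O(1)}$. Set $\gamma=\xi/(6k\lambda)$.

*The vector $Z$.* For $0\le a\le b<n$ and $j\in[\mu]$, choose a random affine map $h_{a,b,j}$ from $\{0,1\}^{b-a}$ into $[D]$. A *chain* of length $t\ge0$ is a sequence $(b_1,j_1),\dots,(b_t,j_t)$ with $0\le b_1<\dots<b_t<n$. Put $a_1=0$ and $a_s=b_{s-1}+1$. A point $x$ *passes* the chain if
$$h_{a_s,b_s,j_s}(x_{a_s+1}\cdots x_{b_s})=0\qquad\text{for }s=1,\dots,t.$$
Let $Z_x$ be the sum of $\lambda^{\text{length}}$ over all chains that $x$ passes. The empty chain gives $Z_x\ge1$.

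A weighted automaton computes $Z_x$ by guessing the chain as it reads $x$. At the start of a segment it either stops guessing, or guesses the next pair $(b,j)$ with weight $\lambda$. It then accumulates the hash value up to bit $b$, checks that the value is zero, and skips bit $b+1$. Each passed chain gives one accepting path. The state records only $(a,b,j)$ and a partial hash value, so the width is $O(n^2\mu D)$.

There are at most $(n\mu)^t$ chains of length $t$, and $x$ passes each with probability $D^{-t}$. By (5),
$$\|Z_x\|_{L^p}\le\sum_{t\ge0}(n\mu\lambda D^{-1/p})^t\le2 .$$
Thus $\mathbf E\|y\|_p^p\le2^p\|v\|_p^p$, and $\|v\|_p\le N^{1/p-1/k}$. By Markov's inequality, statement 1 fails with probability at most $5^{-p}\le1/25$.

*A telescoping identity.* Consider the binary tree of prefixes, whose leaves are the points. We write $w\succeq u$ if $w$ is $u$ or a descendant of $u$. In the rest of this proof, $w$ ranges over internal nodes and $x$ over leaves. Let $F(u)=\sum_{x\succeq u}|v_x|^k$. For $i\ge0$ and $s,t\ge0$, define
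$$\theta_i=K^{-i-1},\qquad\eta_i=D\theta_i/\xi,$$
$$\phi_i(s)=(s-\theta_i)_+,\qquad\psi_i(s,t)=\phi_i(s+t)-\phi_i(s)-\phi_i(t).$$
The function $\psi_i$ takes values in $[0,\theta_i]$ and vanishes when $s+t\le\theta_i$. Its slope in either argument is $0$ or $1$, so it is nondecreasing and $1$-Lipschitz in each. For any $c\ge0$, telescoping over the subtree of $u$ gives
$$\phi_i(cF(u))=\sum_{w\succeq u}\psi_i\bigl(cF(w0),cF(w1)\bigr)+\sum_{x\succeq u}\phi_i(cF(x)). \tag{6}$$
The first sum has bounded terms and can be sampled. The second involves only large coordinates, which can be read from $\hat y$.

*Sampling the first sum.* Let $u$ have depth $a$. An internal node $w\succeq u$ of depth $b$ is *$j$-selected from $u$* if $h_{a,b,j}(w_{a+1}\cdots w_b)=0$. For fixed $u$ and $j$, these events are pairwise independent and have probability $1/D$. For numbers $g_w$, put
$$\mathcal S_u(g_w)=\operatorname*{median}_{j\in[\mu]}\ D\sum_{w\ j\text{-selected from }u}g_w .$$
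This is nondecreasing in every $g_w$.

Suppose the $g_w\in[0,\theta_i]$ are fixed and $Y=\sum_{w\succeq u}g_w$. Each of the $\mu$ independent estimates has mean $Y$ and variance at most $D\theta_iY$. Since $2\sqrt{D\theta_iY}\le\xi Y+\eta_i$, the inequalities of Chebyshev and Hoeffding give
$$|\mathcal S_u(g_w)-Y|\le\xi Y+\eta_i \tag{7}$$
with probability at least $1-e^{-\mu/8}$.

For $0\le i\le n+1$, define the deterministic quantities
$$c_i^-=1-2\xi(n+2-i),\qquad c_i^+=(1+\xi)^{n+2-i},$$
$$A_i^-(u)=(c_i^-F(u)-3\eta_i)_+,\qquad A_i^+(u)=c_i^+F(u).$$
By the choice of $\mu$, with probability at least $19/20$, inequality (7) holds for all nodes $u$, all $i\le n$, and both families
$$g_w^\pm=\psi_i\bigl(A_{i+1}^\pm(w0),A_{i+1}^\pm(w1)\bigr).$$
This event does not depend on $\hat y$. We show that it implies statement 2.

*The decoder.* Put $\hat v_x=\hat y_x/Z_x$. The decoder returns $A_0(\text{root})$, where
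$$A_i(u)=\Bigl(\mathcal S_u\bigl(\psi_i(A_{i+1}(w0),A_{i+1}(w1))\bigr)+\sum_{x\succeq u}\phi_i(|\hat v_x|^k)-\eta_i\Bigr)_+ .$$
Recursive calls are made only for selected nodes $w$. In every call, $i\le\operatorname{depth}(u)\le n$, so the recursion uses $O^*(1)$ space.

The selections leading to a call $A_i(u)$ form a chain of length $i$ that every $x\succeq u$ passes. This has two consequences. The total number of queries is $O^*(\sum_xZ_x)$, which is $O^*(N)$ in expectation. Also, every $x\succeq u$ has $Z_x\ge\lambda^i$, and so by (5),
$$|\hat v_x-v_x|\le\gamma(\lambda^{-i}+|v_x|)\le\gamma(\lambda\theta_i^{1/k}+|v_x|).$$
If $|v_x|\le\theta_i^{1/k}/2$, then $|\hat v_x|^k\le\theta_i$. Otherwise the error is at most $3\gamma\lambda|v_x|=\xi|v_x|/(2k)$, so $|\hat v_x|^k$ lies within a factor $1\pm\xi$ of $F(x)$. In both cases,
$$\phi_i(c_{i+1}^-F(x))\le\phi_i(|\hat v_x|^k)\le\phi_i(c_{i+1}^+F(x)). \tag{8}$$

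*Correctness.* We prove that every call satisfies
$$A_i^-(u)\le A_i(u)\le A_i^+(u),$$
by induction on the height of $u$. At a leaf, the sums over $w$ below are empty. Let $Y^\pm=\sum_{w\succeq u}g_w^\pm$ and $X^\pm=\sum_{x\succeq u}\phi_i(c_{i+1}^\pm F(x))$. Monotonicity, the induction hypothesis, (7) and (8) give
$$(1-\xi)Y^-+X^--2\eta_i\ \le\ A_i(u)\ \le\ (1+\xi)Y^++X^+ .$$
By (6), $Y^++X^+\le c_{i+1}^+F(u)$. This proves the upper bound.

For the lower bound, compare $g_w^-$ with $\psi_i(c_{i+1}^-F(w0),c_{i+1}^-F(w1))$. The former is smaller by at most $6\eta_{i+1}$. Both vanish unless $F(w)>\theta_i$, which holds for at most $nF(u)/\theta_i$ internal nodes $w\succeq u$. By (5), $6n\eta_{i+1}/\theta_i\le\xi$. So (6) gives
$$Y^-+X^-\ge c_{i+1}^-F(u)-\theta_i-\xi F(u).$$
Identity (6) also gives $Y^-\le F(u)$. Since $\theta_i\le\eta_i$, we obtain
$$A_i(u)\ge(c_{i+1}^--2\xi)F(u)-3\eta_i=c_i^-F(u)-3\eta_i .$$
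Together with $A_i(u)\ge0$, this completes the induction.

At the root we have $F\le1$, $c_0^+\le1+\varepsilon$, $c_0^-=1-\varepsilon/2$ and $3\eta_0\le\xi\le\varepsilon/2$. The output is therefore $\|v\|_k^k\pm\varepsilon$. The total failure probability is at most $1/25+1/20<1/10$. ∎

## 5. UPDATE TIME POLYNOMIAL IN THE DIMENSION IN THE INSERTION-ONLY MODEL

With positive weights there is no cancellation, so we may sample from the updates themselves. We sample both points of rectangles, as in [18], and whole rectangles, as in [3]. Each method handles a different part of every update.

**Theorem 13.** *For every constant $k>2$ there is a one-pass algorithm for positively weighted rectangles that $(\varepsilon,\delta)$-approximates $F_k$ using $O^*(\Delta^{d(1-3/(2k))})$ bits of space and $O^*(1)$ worst-case time per rectangle.*

*Proof.* Apply Lemma 11 with $p=(k+2)/2$, and fix a $Z$ for which both statements hold. By (4), $\|y\|_2^2\le100N^\alpha$, and hence $\|y\|_1\le10N^{1-1/k}$. Put $\rho_0=\gamma^2/4$ and $\rho=\rho_0N^{-1/(2k)}$.

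The $t$-th rectangle adds the nonnegative vector $u^t_x=w_tZ_x\mathbf 1_{R_t}(x)$ to $y$. Let $\nu_t=\|u^t\|_2^2$. Call $x$ *high for $t$* if $u_x^t>\nu_t/\rho$, and *low for $t$* otherwise. We process the rectangle in two steps.

1. Draw one point $x$ with probability $(u_x^t)^2/\nu_t$. If $x$ is high, add $\nu_t/u_x^t$ to coordinate $x$ of a vector $y'$. This vector is kept in an ordinary CountSketch.
2. With probability $q_t=\min\{1,\nu_t/(\rho\rho_0)\}$, store $(R_t,w_t)$.

By Fact 3, we can sum $(u_x^t)^2$ over all points with a given prefix in time $O^*(1)$. This lets us compute $\nu_t$ and draw $x$ one bit at a time. Rounding the probabilities to $O^*(1)$ bits changes the distribution of the whole run negligibly. So both steps take $O^*(1)$ time.

At query time, let $y''_x$ be the sum of $u_x^t/q_t$ over the stored $t$ for which $x$ is low. The contributions of different rectangles to $y'_x+y''_x$ are independent, and the $t$-th has mean $u_x^t$. It lies in $[0,\rho]$ if $x$ is high. It lies in $[0,\rho_0]$ if $x$ is low and $q_t<1$, and otherwise it is deterministic. Thus $y'_x+y''_x$ has mean $y_x$ and variance at most $\rho_0y_x$. In the same way, $y'_x$ has mean at most $y_x$ and variance at most $\rho y_x$, so
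$$\mathbf E\|y'\|_2^2\le\|y\|_2^2+\rho\|y\|_1\le110N^{1-3/(2k)}.$$

With $O(N^{1-3/(2k)}/\rho_0)$ counters, the CountSketch estimates $y'_x$ with mean squared error at most $\rho_0$, and without bias given the samples. Adding $y''_x$ gives an estimate of $y_x$ with mean squared error at most
$$\rho_0(1+y_x)\le\gamma^2(1+y_x)^2/4 .$$
Boosting with $Z$ fixed supplies the estimates required by Lemma 11, except with probability $1/10$.

Finally, nonnegativity gives $\sum_t\nu_t\le\|y\|_2^2$. The expected number of rectangles stored by one copy is therefore at most
$$\frac{100N^\alpha}{\rho\rho_0}=O^*(N^{1-3/(2k)}).$$
We abort if the total over all copies exceeds ten times its bound. This enforces the space bound on every input, and adds at most $1/10$ to the failure probability. The normalized problem is solved with probability at least $7/10$, and Lemma 7 applies. ∎
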